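# Moments of Hitting Times for Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krak, T'Joens and De Bock proved that the lower and upper expected hitting times of an imprecise Markov chain are the same whether it is read as a set of homogeneous chains, as a set of history-dependent processes, or as a game-theoretic model. We extend their theorem to moments of every order $p>0$. With $k$ states outside the target, the three readings agree up to a factor $(C_p\log(k+1))^{|p-1|}$ for upper moments with $p\ge1$ and lower moments with $p\le1$. In the other two cases they agree up to a factor $(C_p\sqrt k)^{|p-1|}$. No further assumption is placed on the model, and both factors tend to one as $p\to1$. Examples show that all four growth rates in $k$ are optimal.

## 1 Introduction

The time that a Markov chain needs to enter a target set is one of its basic descriptors. Its mean is often not enough. Moments of order greater than one measure the risk of long delays, while moments of order less than one are less sensitive to them.

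An *imprecise* Markov chain replaces the transition matrix by a set of matrices, and this set can be read in several ways. One may assume that a single unknown matrix governs the system forever. One may allow the matrix to change with time and with the history of the system. Or one may use the set to specify a betting game in the sense of Shafer and Vovk [16]. Krak, T'Joens and De Bock [8] showed that all three readings give the same lower and upper expected hitting times.

We ask how much the reading matters for the $p$-th moment of the hitting time. The last two readings are known to agree [17], so the question concerns homogeneity. Our main result, Theorem 12, determines the largest possible ratio between the homogeneous and the history-dependent answer. If $k$ states lie outside the target, then up to constants depending only on $p$, this ratio is as follows.

| | $0<p<1$ | $p=1$ | $p>1$ |
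|---|---|---|---|
| upper moment | $k^{(1-p)/2}$ | $1$ | $(\log(k+1))^{p-1}$ |
| lower moment | $(\log(k+1))^{1-p}$ | $1$ | $k^{(p-1)/2}$ |

The middle column is the invariance theorem of [8], which our proofs use. Our contribution consists of the upper and lower bounds in the other four entries.

Later work on hitting times has supplied algorithms [6], a continuous-time version [7], transition weights [14], and relations with hitting probabilities [15]. These results concern first moments. For Markov decision processes, nonlinear utilities of a total cost can be optimised by enlarging the state space [2], and criteria involving the variance have been studied in [12, 13]. It is known there that history dependence can help. We know of no earlier result that determines how much it can help for moments as a function of the number of states.

Section 2 fixes the setting and Section 3 develops the result. The appendices contain the technical proofs and the examples.

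## 2 Preliminaries

The state space $\mathcal X$ is finite, the target $A\subset\mathcal X$ is non-empty, and $k:=|A^c|\ge1$. Inequalities between functions are pointwise. The symbol $C_p$ denotes a positive constant that depends only on $p$ and stays bounded when $p$ stays in a compact subset of $(0,\infty)$. Its value may change between occurrences.

### 2.1 Imprecise Markov Chains

As in [8], $\mathcal T$ is a non-empty, closed and convex set of transition matrices with separately specified rows. Thus $\mathcal T$ is the product of its sets of rows $\mathcal T_x$. We put $\overline Tf:=\sup_{T\in\mathcal T}Tf$ and $\underline Tf:=\inf_{T\in\mathcal T}Tf$. For real $f$, each of these is attained by a single matrix.

A process $P$ is *compatible* with $\mathcal T$ if, given any history $X_0,\dots,X_n$, the law of $X_{n+1}$ belongs to $\mathcal T_{X_n}$. The compatible processes form the model $\mathcal P^{\mathrm I}_{\mathcal T}$, known as epistemic irrelevance. The homogeneous chains $P_T$ with $T\in\mathcal T$ form its subset $\mathcal P^{\mathrm H}_{\mathcal T}$. We write $\mathbb E_P^x$ and $\mathbb E_T^x$ for expectations from the initial state $x$.

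Compatibility is preserved when we take the continuation of a process after a given history, and when we switch between compatible processes at a stopping time. By convexity and closedness, it is also preserved when rows are selected using additional, unobserved randomness.

### 2.2 Hitting Times and Their Moments

Let $H:=\inf\{n\ge0:X_n\in A\}$. For $p>0$, define
$$
\overline m_p^{\mathrm I}(x):=\sup_{P\in\mathcal P^{\mathrm I}_{\mathcal T}}\mathbb E_P^x[H^p],
\qquad
\overline m_p^{\mathrm H}(x):=\sup_{T\in\mathcal T}\mathbb E_T^x[H^p].
$$
Define $\underline m_p^{\mathrm I}$ and $\underline m_p^{\mathrm H}$ with infima. Let $\overline m_p^{\mathrm V}$ and $\underline m_p^{\mathrm V}$ be the game-theoretic upper and lower expectations of $H^p$ given $X_0$, as defined in [8]. We abbreviate $\overline h:=\overline m_1^{\mathrm I}$ and $\underline h:=\underline m_1^{\mathrm I}$.

We rely on two published results.

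**Theorem 1** ([8, Theorem 12 and Corollary 13]). *Each of $\underline h$ and $\overline h$ is the vector of expected hitting times of some $P_T$ with $T\in\mathcal T$. On $A^c$, they satisfy $\underline h=1+\underline T\,\underline h$ and $\overline h=1+\overline T\,\overline h$.*

**Proposition 2** ([17, Section 4]). *The game-theoretic upper expectation equals the supremum of the expectations over $\mathcal P^{\mathrm I}_{\mathcal T}$ for every non-decreasing or non-increasing pointwise limit of bounded functions that each depend on finitely many time points.*

Applying Proposition 2 to $\pm\min\{H,n\}^p$ gives
$$
\overline m_p^{\mathrm V}=\overline m_p^{\mathrm I}
\quad\text{and}\quad
\underline m_p^{\mathrm V}=\underline m_p^{\mathrm I}. \tag{1}
$$
We need nothing else about the game-theoretic model. The next lemma removes infinite values from the problem.

**Lemma 3.** *Let $Z:=\{\overline h<\infty\}$. Outside $Z$, both $\overline m_p^{\mathrm I}$ and $\overline m_p^{\mathrm H}$ are infinite for every $p>0$. On $Z$ they are finite, and they equal the corresponding moments of an imprecise Markov chain with state space $Z$. The same statements hold for lower moments, with $Z:=\{\underline h<\infty\}$.*

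We may therefore assume that $\overline h$ is finite everywhere when comparing upper moments, and that $\underline h$ is finite everywhere when comparing lower moments.

## 3 Comparison and Sharpness

For $p\ne1$, put $\sigma:=\operatorname{sign}(p-1)$ and $\varphi(t):=\sigma t^p$. This function is convex on $[0,\infty)$. Section 3.1 treats the two cases in which $\mathbb E[\varphi(H)]$ is maximised, and Section 3.2 the two in which it is minimised. Section 3.3 combines the results.

### 3.1 The Logarithmic Cases

In this subsection, $(h,V):=(\overline h,\overline m_p^{\mathrm I})$ if $p>1$, and $(h,V):=(\underline h,\underline m_p^{\mathrm I})$ if $p<1$. These functions are assumed finite. In both cases,
$$
\sigma V(x)=\sup_{P\in\mathcal P^{\mathrm I}_{\mathcal T}}\mathbb E_P^x[\varphi(H)].
$$

We begin with a standard fact about control and stopping; compare [3]. Let $\mathcal S$ be either $\mathcal T$ or a singleton in $\mathcal T$, with upper operator $\overline S$. Take $a\in\mathbb R$, $g:A^c\to\mathbb R\cup\{-\infty\}$ and $r:A^c\to\mathbb R$, where $r<0$ is required if $p<1$. A real function $u$ is a *subsolution for* $(\mathcal S,a,g,r)$ if
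$$
u=a\ \text{ on }A,\qquad u\le\max\{g,\ r+\overline Su\}\ \text{ on }A^c. \tag{2}
$$

**Lemma 4.** *(i) Let $u$ be a subsolution, let $S\in\mathcal S$ satisfy $Su=\overline Su$, and let $\tau$ be the hitting time of $A\cup\{x\in A^c:u(x)\le g(x)\}$. Then $\mathbb E_S^x[\tau]<\infty$ and*
$$
u(x)\le\mathbb E_S^x\Big[\sum_{n<\tau}r(X_n)+u(X_\tau)\Big].
$$
*(ii) If $g$ is real-valued, there is a greatest subsolution, and it satisfies (2) with equality.*

We approximate $\varphi$ by its tangents. For $j\ge0$, let
$$
s_j:=\varphi'(2^{j+1}),\qquad d_j:=|p-1|\,2^{(j+1)p},\qquad c_j:=\gamma d_j,
\qquad\text{where }\gamma:=\frac{|2^{p-1}-1|}{|p-1|\,4^p}.
$$
The slopes $s_j$ increase and have sign $\sigma$. Also, $0<\gamma<1$ and $1/\gamma\le C_p$. The tangent at $2^{j+1}$ is $t\mapsto s_jt-d_j$. Evaluating it at $Kt$ gives
$$
s_jt-d_j/K\le K^{p-1}\varphi(t)\qquad(K>0,\ t\ge0). \tag{3}
$$

Consider an auxiliary problem in which one earns $s_j$ per step at *level* $j$. One may raise the level at any time, and one pays $c_j$ if the final level is $j$. This is modelled on multislope ski rental [11].

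Formally, fix $m\in\mathbb N$ and put $g_{m+1}:=-\infty$ and $g_m:=s_mh-c_m$. For $j=m-1,\dots,0$, let $g_j$ be the greatest subsolution for $(\mathcal T,-c_j,g_{j+1},s_j)$. By Theorem 1 and Lemma 4, for $0\le j\le m$,
$$
g_j=-c_j\ \text{ on }A,\qquad g_j=\max\{g_{j+1},\ s_j+\overline Tg_j\}\ \text{ on }A^c. \tag{4}
$$
Choose $Q_j\in\mathcal T$ with $Q_jg_j=\overline Tg_j$, and set
$$
D:=(4/\gamma)^{p-1},\qquad \eta:=\tfrac12\big(1-2^{-|p-1|}\big).
$$
Then $\sigma(D-1)=|D-1|$ and $\eta\le|D-1|\le C_p\eta$.

**Lemma 5.** *If $m$ is large enough, then on $A^c$,*
$$
g_0\ge(\sigma-\eta)V
\quad\text{and}\quad
g_j\le\sigma DV-\tfrac34c_j\quad(0\le j\le m).
$$

Fix such an $m$. A homogeneous chain cannot remember its level, so we will assign a level to each state. We do this from the lowest level upwards, offering a rebate $z_j$ on the price $c_j$. The rebate is selected by a doubling argument in the spirit of region growing [9].

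Fix an initial state $x_0\in A^c$ and an integer $R\ge1$, and put
$$
K:=\frac{2R}{\gamma(1-2^{-p})},\qquad b_j:=\frac{d_j}{K}.
$$
Then $b_0\le c_0/2$, and $Rb_j=(c_j-c_{j-1})/2$ for $j\ge1$. Stage $j$ produces a number $z_j\le c_j/2$, a set $B_j\subseteq A^c$, a matrix $T_j\in\mathcal T$, a reward $r_j$, and a function $u_j\ge g_0$, such that
$$
u_j\text{ is a subsolution for }(\{T_j\},\,0,\,g_{j+1}+z_j,\,r_j). \tag{5}
$$

*Stage $0$.* Take $z_0:=b_0$, $B_0:=A^c$, $T_0:=Q_0$ and $r_0:=s_0$. Let $u_0:=g_0+z_0$ on $A^c$ and $u_0:=0$ on $A$. Since $u_0\ge g_0+z_0$ everywhere, (5) follows from (4).

*Stage $j$, for $1\le j\le m$.* For $i=0,\dots,R$, put $z^i:=z_{j-1}+ib_j\le c_j/2$. Let $u^i$ be the greatest subsolution for $(\{T_{j-1}\},0,g_j+z^i,r_{j-1})$. By (5) at the preceding stage, $u^i\ge u_{j-1}\ge g_0$. Let
$$
B^i:=\{x\in A^c:u^i(x)=g_j(x)+z^i\},
$$
and let $f^i(x)$ be the probability that $P_{T_{j-1}}$, started at $x$, visits $B^i$ before $A$.

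For all $i,l\in\{0,\dots,R\}$,
$$
u^l\ge u^i+(l-i)b_jf^i. \tag{6}
$$
Indeed, the right-hand side equals $g_j+z^l$ on $B^i$, vanishes on $A$, and satisfies $u=r_{j-1}+T_{j-1}u$ elsewhere. It is therefore one of the subsolutions that $u^l$ dominates.

Write $U_i:=u^i(x_0)$, $F_i:=f^i(x_0)$ and $\varepsilon_j:=2^{-R}c_jF_R$. We claim that some $i<R$ satisfies
$$
b_jF_i\le U_i-U_0+\varepsilon_j. \tag{7}
$$
Otherwise, (6) gives $U_{i+1}-U_0+\varepsilon_j>2(U_i-U_0+\varepsilon_j)$ for every $i<R$. Hence
$$
U_R-U_0>(2^R-1)\varepsilon_j\ge c_jF_R/2.
$$
But (6) with $i=R$ and $l=0$ gives $U_R-U_0\le Rb_jF_R\le c_jF_R/2$, a contradiction.

Choose $i$ as in (7), and set $(z_j,u_j,B_j):=(z^i,u^i,B^i)$. On $B_j$, give $T_j$ the rows of $Q_j$ and set $r_j:=s_j$. Elsewhere, keep the rows of $T_{j-1}$ and the values of $r_{j-1}$.

To check (5), note that $u_j=r_j+T_ju_j$ on $A^c\setminus B_j$. Moreover, $u_j\ge g_j+z_j$ everywhere, including on $A$ because $z_j\le c_j$. On $B_j$, equation (4) therefore gives
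$$
u_j=\max\{g_{j+1}+z_j,\ s_j+Q_j(g_j+z_j)\}\le\max\{g_{j+1}+z_j,\ r_j+T_ju_j\}.
$$
This completes the construction.

There may be many more stages than states, but the total error is controlled by $k$.

**Lemma 6.** $\sum_{j=1}^m\varepsilon_j\le C_p\,k\,2^{-R}\,\eta\,V(x_0)$.

**Proposition 7.** *If $p>1$, then $\overline m_p^{\mathrm I}\le(C_p\log(k+1))^{p-1}\,\overline m_p^{\mathrm H}$. If $p<1$, then $\underline m_p^{\mathrm H}\le(C_p\log(k+1))^{1-p}\,\underline m_p^{\mathrm I}$.*

*Proof.* By Lemma 6, we can choose $R\le C_p\log(k+1)$ such that $\sum_j\varepsilon_j\le\eta V(x_0)$. Then $K\le C_p\log(k+1)$.

Run $T:=T_m$ from $x_0$. Let $J$ be the largest $j$ for which the path visits $B_j$ before $A$. Since $r_m(X_n)\le s_J$ for $n<H$, property (5) and Lemma 4(i) show that $H$ has finite mean and
$$
u_m(x_0)\le\mathbb E_T^{x_0}[s_JH].
$$

Let $j\ge1$. On $\{J=j\}$, the path avoids $B_j\cup\dots\cup B_m$ until its first visit to $B_j$. Outside that union, $T$ and $T_{j-1}$ have the same rows. Thus $P_T(J=j)$ is at most the number $F_i$ selected at stage $j$. By (7) and $U_0\ge u_{j-1}(x_0)$,
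$$
b_jP_T(J=j)\le u_j(x_0)-u_{j-1}(x_0)+\varepsilon_j.
$$
Also, $b_0P_T(J=0)\le b_0=u_0(x_0)-g_0(x_0)$. Summing these inequalities and using (3) and Lemma 5, we obtain
$$
K^{p-1}\mathbb E_T^{x_0}[\varphi(H)]
\ge\mathbb E_T^{x_0}[s_JH-b_J]
\ge g_0(x_0)-\sum_j\varepsilon_j
\ge(\sigma-2\eta)V(x_0).
$$
If $p>1$, then $1-2\eta=2^{1-p}$, so $V(x_0)\le(2K)^{p-1}\mathbb E_T^{x_0}[H^p]$. If $p<1$, then $1+2\eta\le2^{1-p}$, so $\mathbb E_T^{x_0}[H^p]\le(2K)^{1-p}V(x_0)$. $\square$

### 3.2 The Square-Root Cases

Here we start from the classical construction of a homogeneous chain with a prescribed occupation measure [1, 5]. Let $P$ be compatible, with initial distribution $\alpha$ on $A^c$ and $\mathbb E_P[H]<\infty$. Put
$$
\mu(x,y):=\sum_{n\ge0}P(n<H,\ X_n=x,\ X_{n+1}=y),\qquad \mu(x):=\sum_y\mu(x,y).
$$
For $x$ in $Y:=\{x:\mu(x)>0\}$, let $T(x,y):=\mu(x,y)/\mu(x)$. Choose the remaining rows arbitrarily from the sets $\mathcal T_x$.

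**Lemma 8.** *The matrix $T$ belongs to $\mathcal T$. Under $P_T$, all moments of $H$ are finite from every state of $Y$. When started from $\alpha$, the chain $P_T$ has the same numbers $\mu(x,y)$ as $P$.*

In particular, $P$ and $P_T$ have the same expected hitting time. To compare other moments, let $\theta:=1+1/p$ and $q:=p/\theta$, so that $p-1<q<p$. On $Y\cup A$, define
$$
w(x):=\mathbb E_T^x[H^p],\qquad v(x):=\mathbb E_T^x[H^q].
$$
Jensen's inequality gives $v^\theta\le w$. Write $v_*:=\max_{n<H}v(X_n)$ and
$$
M:=\mathbb E_P[H^p],\qquad W:=\sum_x\alpha(x)w(x),\qquad \Theta:=\sup_{t>0}t^\theta P(v_*\ge t).
$$

**Lemma 9.** *If $p>1$, then*
$$
W\le p\,M^{1/p}\big(\mathbb E_P[v_*^\theta]\big)^{(p-1)/p}. \tag{8}
$$
*If $p<1$, the reverse inequality holds. In both cases,*
$$
\mathbb E_P[v_*^\theta]\le C_p\sqrt k\,(W+\Theta). \tag{9}
$$

The square root comes from a dichotomy. If a dyadic interval contains the $v$-values of at most $\sqrt k$ states, it has a large gap, and $P$ and $P_T$ cross this gap equally often on average. There are at most $\sqrt k$ other dyadic intervals, and each contributes at most a multiple of $\Theta$.

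It remains to control $\Theta$, which takes a different argument in each case.

**Proposition 10.** *If $p<1$, then $\overline m_p^{\mathrm I}\le(C_p\sqrt k)^{1-p}\,\overline m_p^{\mathrm H}$. If $p>1$, there is a single $T\in\mathcal T$ such that $\mathbb E_T^x[H^p]\le(C_p\sqrt k)^{p-1}\,\underline m_p^{\mathrm I}(x)$ for all $x$.*

*Proof.* First let $p<1$. Fix $x_0\in A^c$ and put $G:=\overline m_p^{\mathrm H}(x_0)$, which we may assume finite. We claim that every compatible process $Q$ started at $x_0$ satisfies
$$
Q(H\ge t)\le2Gt^{-p}\qquad(t>0). \tag{10}
$$
To see this, modify every row so that the process is sent to a fixed state of $A$ with probability $1-e^{-1/t}$, and otherwise moves as before. The modified process has expected hitting time $\mathbb E_Q[1-e^{-H/t}]/(1-e^{-1/t})$. Theorem 1 for the modified set of matrices thus provides an $S\in\mathcal T$ with
$$
\mathbb E_Q[1-e^{-H/t}]\le\mathbb E_S^{x_0}[1-e^{-H/t}]\le\mathbb E_S^{x_0}[(H/t)^p]\le Gt^{-p}.
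$$
Since $1-e^{-1}>1/2$, this proves (10).

Take any compatible $P$ started at $x_0$, and construct $T$ as above. Let $Q$ follow $P$ until the first $n<H$ with $v(X_n)\ge t$, and follow $T$ afterwards. Then
$$
\frac t2\,P(v_*\ge t)\le\mathbb E_Q\big[(H^q-t/2)^+\big]\le2G\int_{t/2}^\infty s^{-\theta}\,ds=2pG\,(t/2)^{1-\theta}.
$$
Hence $\Theta\le C_pG$. As $W\le G$, Lemma 9 gives $G\ge pM^{1/p}(C_p\sqrt k\,G)^{(p-1)/p}$. Equivalently,
$$
M\le p^{-p}(C_p\sqrt k)^{1-p}G.
$$
Use $p^{-p}\le e^{1-p}$ and take the supremum over $P$.

Now let $p>1$ and $V:=\underline m_p^{\mathrm I}$, which we may assume finite. Choose $\epsilon\in(0,1)$ with $\big(\frac{1+\epsilon}{1-\epsilon}\big)^p\le2^{p-1}$. For each $x\in A^c$, fix a compatible process $P_x$ started at $x$ whose $p$-th moment is at most $(1+\epsilon)V(x)$.

For a probability vector $\beta$ on $A^c$, let $P$ be the mixture of the $P_x$ with weights
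$$
\alpha(x)\ \propto\ \frac{(1-\epsilon)\beta(x)+\epsilon/k}{V(x)}.
$$
Then $Y=A^c$. The restriction $T'$ of $T$ to $A^c$ is continuous in $\beta$ and has spectral radius less than one. Therefore
$$
w|_{A^c}=\sum_{n\ge0}\big((n+1)^p-n^p\big)(T')^n\mathbf 1
$$
is continuous in $\beta$.

Apply Kakutani's theorem to the correspondence that sends $\beta$ to the set of probability vectors supported on the maximisers of $w/V$. Work at a fixed point, and put $\rho:=\max_{A^c}w/V$. The choice of $\alpha$ gives
$$
(1-\epsilon)\rho\sum_x\alpha(x)V(x)\le W\le\rho\sum_x\alpha(x)V(x),
$$
and so $\frac{1-\epsilon}{1+\epsilon}\rho M\le W\le\rho M$.

On $\{n<H\}$, the continuation of $P$ is compatible. Consequently,
$$
v(X_n)^\theta\le w(X_n)\le\rho V(X_n)\le\rho\,\mathbb E_P[H^p\mid X_0,\dots,X_n].
$$
The maximal inequality for non-negative martingales yields $\Theta\le\rho M$. Lemma 9 now gives
$$
\tfrac{1-\epsilon}{1+\epsilon}\,\rho\le p\,(C_p\sqrt k\,\rho)^{(p-1)/p}.
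$$
Thus $\rho\le p^p(2C_p\sqrt k)^{p-1}$. Finally, $p^p\le(ep)^{p-1}$. $\square$

### 3.3 Lower and Upper Moments of Every Order

Define
$$
\overline\Lambda_p(k):=\begin{cases}\sqrt k&\text{if }p<1,\\ \log(k+1)&\text{if }p\ge1,\end{cases}
\qquad
\underline\Lambda_p(k):=\begin{cases}\log(k+1)&\text{if }p<1,\\ \sqrt k&\text{if }p\ge1.\end{cases}
$$
The examples in Appendix D show that none of the four estimates above has any slack in $k$.

**Proposition 11.** *For each $p>0$ there is a $\lambda_p>0$ with the following property. For every $k\ge1$, there is a model with $|A^c|=k$ and a state $x\in A^c$ such that*
$$
\lambda_p\,\overline\Lambda_p(k)^{|p-1|}\,\overline m_p^{\mathrm H}(x)\le\overline m_p^{\mathrm I}(x)<\infty.
$$
*There is also a model with $|A^c|=k$ and a state $x\in A^c$ such that*
$$
\lambda_p\,\underline\Lambda_p(k)^{|p-1|}\,\underline m_p^{\mathrm I}(x)\le\underline m_p^{\mathrm H}(x)<\infty.
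$$

We can now state the main result.

**Theorem 12.** *Let $\mathcal T$ be a non-empty, closed and convex set of transition matrices with separately specified rows, and let $k=|A^c|$. For every $p>0$, with infinite values allowed,*
$$
\overline m_p^{\mathrm H}\ \le\ \overline m_p^{\mathrm I}=\overline m_p^{\mathrm V}\ \le\ \big(C_p\overline\Lambda_p(k)\big)^{|p-1|}\,\overline m_p^{\mathrm H}
$$
*and*
$$
\underline m_p^{\mathrm V}=\underline m_p^{\mathrm I}\ \le\ \underline m_p^{\mathrm H}\ \le\ \big(C_p\underline\Lambda_p(k)\big)^{|p-1|}\,\underline m_p^{\mathrm I}.
$$
*The constant $C_p$ depends only on $p$ and is locally bounded on $(0,\infty)$. For every $p$, both factors are optimal up to a multiplicative constant independent of $k$.*

*Proof.* The equalities are (1), and the first inequality in each line follows from $\mathcal P^{\mathrm H}_{\mathcal T}\subseteq\mathcal P^{\mathrm I}_{\mathcal T}$. The remaining inequalities follow from Theorem 1 if $p=1$, and from Lemma 3 and Propositions 7 and 10 otherwise. Optimality is Proposition 11. $\square$

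The factors do not involve the transition probabilities or the size of the hitting times. For example, wrongly assuming homogeneity understates the upper second moment by a factor of at most $O(\log k)$. It can overstate the lower second moment by a factor of order $\sqrt k$.

**Corollary 13.** *For both lower and upper moments, the worst-case ratio between the homogeneous and the history-dependent model is bounded in $k$ if and only if $p=1$. For fixed $k$, it tends to one as $p\to1$.*

*Proof.* The first claim follows from Theorem 1 and Proposition 11. The second follows from Theorem 12, since $C_p$ is bounded near $p=1$. $\square$

## 4 Summary and Discussion

We have determined, up to constants depending on the order, how far the moments of a hitting time can differ between the three usual types of imprecise Markov chain. The loss caused by homogeneity is a power of $\log k$ when a convex power function is maximised, and the same power of $\sqrt k$ when it is minimised. The invariance of expected hitting times in [8] is the case in which this power is zero.

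We have not optimised the dependence of $C_p$ on $p$. The case in which $p$ grows with $k$ therefore remains open. It would also be useful to compute the homogeneous chains of Section 3 efficiently, especially the one obtained from Kakutani's theorem.

## Appendix A. Proofs of Statements in Section 2

**Proof of Lemma 3.** Rows at states of $A$ do not affect $H$, so we may make those states absorbing.

If $\overline h(x)=\infty$, Theorem 1 gives a homogeneous chain with infinite expected hitting time from $x$. Since the state space is finite, this chain misses $A$ with positive probability. All upper moments at $x$ are therefore infinite.

The equation for $\overline h$ shows that every row at a state of $Z\setminus A$ is supported in $Z$, so the model restricts to $Z$. There, by Markov's inequality, any compatible process avoids $A$ for a further $\lceil2\max_Z\overline h\rceil$ steps with conditional probability at most $1/2$. All upper moments on $Z$ are thus finite.

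For lower moments, let $Z'$ be the set of states from which some compatible process hits $A$ almost surely. All lower moments are infinite outside $Z'$. A process that hits $A$ almost surely uses, before time $H$, only rows supported in $Z'$, with probability one. Keep only these rows at the states of $Z'$. They form non-empty, closed and convex sets, and neither type of lower moment on $Z'$ changes.

Every state of $Z'$ has a path to $A$ along which each transition has positive probability under some retained row. Averaging finitely many rows gives one matrix under which all these paths have positive probability. Its hitting time has finite moments from every state of $Z'$. In particular, $Z'=\{\underline h<\infty\}$. $\square$

## Appendix B. Proofs of Statements in Section 3.1

**Proof of Lemma 4.** Before time $\tau$ we have $u\le r+Su$. Hence, for every $N$,
$$
u(x)\le\mathbb E_S^x\Big[\sum_{n<\tau\wedge N}r(X_n)+u(X_{\tau\wedge N})\Big].
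$$
If $p>1$, then $\mathbb E_S^x[\tau]\le\overline h(x)$. If $p<1$, the displayed inequality gives $\mathbb E_S^x[\tau]\le2\max|u|/\min|r|$. Dominated convergence proves (i).

For (ii), the function equal to $g$ on $A^c$ and $a$ on $A$ is a subsolution. By (i), every subsolution is at most $\max\{a,\max g\}+(\max r^+)(\max h)$, where the last term vanishes if $p<1$. By monotonicity, the pointwise supremum $u$ of all subsolutions is a subsolution. Replacing $u$ on $A^c$ by $\max\{g,r+\overline Su\}$ gives a subsolution that is at least as large. It must therefore equal $u$. $\square$

**Proof of Lemma 5.** Put $j(n):=\lceil\log_2n\rceil$. For an integer $t\ge1$, monotonicity of $\varphi'$ gives
$$
\sum_{n=1}^ts_{j(n)}\ge\int_0^t\varphi'(2y)\,dy=\varphi(t)+|2^{p-1}-1|\,t^p\ge\varphi(t)+c_{j(t)}.
$$
The last step uses $2^{j(t)+1}\le4t$.

Let $P$ be compatible, let $x\in A^c$, and put $N:=\min\{H,2^m\}$. On $A^c$, equation (4) gives $g_j\ge g_{j+1}$ and $g_j\ge s_j+\overline Tg_j$. Using level $j(n)$ for the $n$-th step, we obtain
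$$
g_0(x)\ge\mathbb E_P^x\Big[\sum_{n=1}^Ns_{j(n)}+g_{j(N)}(X_N)\Big]\ge\mathbb E_P^x[\varphi(N)]+\min\{s_m,0\}\max h.
$$
Here $g_{j(N)}(X_N)$ equals $-c_{j(N)}$ if $H\le2^m$, and $s_mh(X_N)-c_m$ otherwise.

Take the supremum over $P$. If $p>1$, the resulting lower bound increases to $V(x)$ as $m\to\infty$. If $p<1$, it is at least $-V(x)+s_m\max h$, which tends to $-V(x)$. Since $V\ge1$ on the finite set $A^c$, the first claim follows.

For the second claim, let $\psi_j(t):=\max_{j\le i\le m}(s_it-c_i)$. We show by downward induction that, for each $x$, some compatible $P$ with finite expected hitting time satisfies
$$
g_j(x)\le\mathbb E_P^x[\psi_j(H)].
$$
For $j=m$, use Theorem 1. For $j<m$, apply Lemma 4(i) to $g_j$ and follow $Q_j$ until time $\tau$. If $X_\tau\in A$, the payoff is $s_jH-c_j\le\psi_j(H)$. Otherwise, $g_j(X_\tau)\le g_{j+1}(X_\tau)$, and we continue with the process supplied for $j+1$. This completes the induction, because the slopes increase and so $s_j\tau+\psi_{j+1}(H-\tau)\le\psi_j(H)$.

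Finally, (3) with $K=4/\gamma$ gives
$$
\psi_j(t)+\tfrac34c_j\le\max_{j\le i\le m}(s_it-c_i/4)\le D\varphi(t).
$$
Taking expectations proves the second claim. $\square$

**Proof of Lemma 6.** Consider stage $j$ and a state $x\in B^R$. Lemma 5 and $z^R\le c_j/2$ give
$$
(\sigma-\eta)V(x)\le u^R(x)=g_j(x)+z^R\le\sigma DV(x)-c_j/4. \tag{11}
$$
In particular, $c_j\le8|D-1|V(x)$.

Let $\pi(x)$ be the probability that $P_{T_{j-1}}$, started at $x_0$, first enters $A\cup B^R$ at $x$. We claim that
$$
\pi(x)V(x)\le C_pV(x_0)\qquad(x\in B^R).
$$
If $p>1$, follow $T_{j-1}$ until this entrance and continue almost optimally. This gives $V(x_0)\ge\pi(x)V(x)$. If $p<1$, the rewards are negative, so Lemma 4(i) and (11) give
$$
-2V(x_0)\le g_0(x_0)\le u^R(x_0)\le\sum_{y\in B^R}\pi(y)u^R(y)\le-D\sum_{y\in B^R}\pi(y)V(y).
$$
This proves the claim in both cases.

Since $F_R=\sum_{x\in B^R}\pi(x)$ and the $c_j$ grow geometrically,
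$$
\sum_j\varepsilon_j
\le C_p2^{-R}V(x_0)\sum_{x\in A^c}\ \sum_{j:\,c_j\le8|D-1|V(x)}\frac{c_j}{V(x)}
\le C_p2^{-R}V(x_0)\,\frac{8k|D-1|}{1-2^{-p}}.
$$
Now use $|D-1|\le C_p\eta$. $\square$

## Appendix C. Proofs of Statements in Section 3.2

**Proof of Lemma 8.** For $x\in Y$, the row $T(x,\cdot)$ is a countable convex combination of elements of $\mathcal T_x$. Hence $T\in\mathcal T$.

From $Y$, the matrix $T$ leads only into $Y\cup A$. Each state of $Y$ lies on a finite path to $A$ of positive $P$-probability, and all transitions of that path have positive $T$-probability. The restriction $T'$ of $T$ to $Y$ therefore has spectral radius less than one, which gives finite moments.

Counting arrivals shows that $\mu=\alpha+\mu T'$ on $Y$. This system has a unique solution, and the expected visit counts of $P_T$ also satisfy it. The expected transition counts then agree as well. $\square$

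**Proof of Lemma 9.** Multiplying $\mu=\alpha+\mu T'$ by $w$ gives
$$
W=\sum_{x\in Y}\mu(x)(w-Tw)(x)=\sum_{x\in Y}\mu(x)\,\mathbb E_T^x[H^p-(H-1)^p].
$$
If $p>1$, then $0<p-1<q$, so
$$
\mathbb E_T^x[H^p-(H-1)^p]\le p\,\mathbb E_T^x[H^{p-1}]\le p\,v(x)^{(p-1)/q}.
$$
Thus $W\le p\,\mathbb E_P[Hv_*^{(p-1)/q}]$, and Hölder's inequality gives (8).

If $p<1$, both displayed inequalities are reversed, by concavity of $t^p$ and convexity of $t^{(p-1)/q}$. The exponent of $v$ is now negative, so $W\ge p\,\mathbb E_P[Hv_*^{(p-1)/q}]$. The reverse Hölder inequality gives the reverse of (8).

We turn to (9), always starting $P_T$ from $\alpha$. For $j\in\mathbb Z$, let $\kappa_j$ count the states of $Y$ with $2^j\le v<2^{j+1}$. There is an interval $(b,c)\subseteq[2^j,2^{j+1}]$ of length at least $2^j/(\kappa_j+1)$ that contains no value of $v$. Let $B:=\{x\in Y:v(x)\ge c\}$.

A path with $v_*\ge2^{j+1}$ must leave $B$ at least once on its way to $A$. By Lemma 8, the expected number of exits from $B$ is the same under $P$ and $P_T$. Under $P_T$, the process $v(X_{n\wedge H})$ is a non-negative supermartingale. After each exit, the probability of returning to $B$ before time $H$ is therefore at most $b/c$. It follows that
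$$
P(v_*\ge2^{j+1})\le\frac{P_T(v_*\ge2^j)}{1-b/c}\le2(\kappa_j+1)\,P_T(v_*\ge2^j). \tag{12}
$$

Now use
$$
\mathbb E_P[v_*^\theta]\le\sum_{j\in\mathbb Z}2^{(j+2)\theta}P(v_*\ge2^{j+1}).
$$
At most $\sqrt k$ indices have $\kappa_j>\sqrt k$, and each contributes at most $2^\theta\Theta$. By (12), the other indices together contribute at most
$$
4^{\theta+1}\sqrt k\sum_j2^{j\theta}P_T(v_*\ge2^j)\le2\cdot4^{\theta+1}\sqrt k\;\mathbb E_T[v_*^\theta].
$$
Finally, $v(X_n)\le\mathbb E_T[H^q\mid X_0,\dots,X_n]$ on $\{n<H\}$. Doob's $L^\theta$ inequality gives $\mathbb E_T[v_*^\theta]\le(p+1)^\theta W$. $\square$

## Appendix D. Proofs of Statements in Section 3.3

In this appendix, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$. The examples place small models in series, on geometrically increasing time scales.

A *block* has finitely many states, an entrance state, and two exits called *pass* and *fail*. Each state $x$ has a duration $t(x)\ge1$ and a non-empty, closed, convex set of distributions on the states and exits. When we list choices at a state, all their mixtures are allowed too.

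A *strategy* selects these distributions. It is *stationary* if the selection depends only on the current state. For a given strategy, let $N$ be the sum of the durations over all visits to states of the block. Put $M:=\mathbb E[N^p]$, and let $\pi$ be the probability of passing.

**Lemma 14.** *Given finitely many blocks, indexed by $\ell=0,1,\dots$, there is an imprecise Markov chain whose non-target states are the states of these blocks, with the following properties. Every choice of one strategy per block determines a compatible process, and every homogeneous chain arises from stationary strategies. From the entrance of block $0$, the process satisfies*
$$
\mathbb E[H^p]\asymp\sum_\ell M_\ell\prod_{i<\ell}\pi_i, \tag{13}
$$
*where $0\cdot\infty=0$.*

*Proof.* Add one absorbing target state. At a state $x$ of block $\ell$, the process makes a move of the block with probability $1/(2^\ell t(x))$, and otherwise waits. Failing leads to the target. Passing leads to the next entrance with probability $2^{-p}$, and otherwise to the target. Passing the last block always leads to the target.

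The resulting sets of rows are closed and convex, and we let $\mathcal T$ be their product. The assertions about compatible and homogeneous processes follow from Section 2.1. If the process remains in some block forever with positive probability, both sides of (13) are infinite. Assume that it does not.

Let $H_\ell$ be the time spent in block $\ell$. Given the sequence of moves in that block, $H_\ell$ is a sum of independent geometric variables, with total mean $2^\ell N$. The $p$-th moment of any such sum is comparable to the $p$-th power of its mean. For $p\ge1$, this follows from the Jensen and Minkowski inequalities. For $p<1$, use Jensen's inequality, and the Paley–Zygmund inequality with the bound for the second moment.

Block $\ell$ is reached with probability $2^{-p\ell}\prod_{i<\ell}\pi_i$. Hence $\mathbb E[H_\ell^p]\asymp M_\ell\prod_{i<\ell}\pi_i$.

Let $L$ be the last block visited. Given the moves and waiting times in block $\ell$, the event $L\ge\ell+d$ has probability at most $2^{-pd}$. Thus
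$$
\mathbb E[H^p]\ge\sum_\ell\mathbb E[H_\ell^p;\,L=\ell]\ge(1-2^{-p})\sum_\ell\mathbb E[H_\ell^p].
$$
For the converse, subadditivity suffices if $p\le1$. If $p>1$, Hölder's inequality gives
$$
H^p\le\sum_{\ell\le L}2^{(p-1)(L-\ell+1)}H_\ell^p.
$$
The expectation of the right-hand side is at most $2^p\sum_\ell\mathbb E[H_\ell^p]$. $\square$

A *terminal block of value* $u\ge1$ has a single state, of duration $u^{1/p}$, and always fails. We will use the identity
$$
\sum_\ell(1-\pi_\ell)\prod_{i<\ell}\pi_i=1-\prod_\ell\pi_\ell. \tag{14}
$$
Its right-hand side equals one if the last block is terminal.

Two of the examples use a *corridor* with states $1,\dots,R$ and entrance $1$, where $R\ge2$. At $i<R$ the choices are to move left or right. At $R$ they are to move left or stay. Moving left from $1$ means passing, and we identify this exit with $0$. There are two types.

- In type I, each choice to stay at $R$ fails with probability $R^{-2}$. No other move can fail.
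- In type II, every move, including staying, fails with probability $R^{-2}$.

The next lemma is a version of the classical commute-time bound for birth–death chains; compare [4, 10].

**Lemma 15.** *Fix a stationary strategy in a corridor of either type, and let $a(y)$ be the probability of visiting $y$. Suppose that the probability of passing when started at $y$ is at least $1/2$. Then, for every $I\subseteq\{1,\dots,y\}$, the expected number of visits to $I$ is at least $a(y)|I|^2/2$.*

*Proof.* Assume $a(y)>0$. Both directions then have positive probability at each of $1,\dots,y-1$. Let $g(i)$ be the probability of reaching $y$ before $0$ from $i$, when failure is switched off. The increments $\delta_i:=g(i)-g(i-1)$ are positive and sum to one.

For $1\le i<y$, the probability of going from $i$ to $y$ without returning to $i$ is at most $\delta_i/(1-g(i-1))$. Decompose the event of reaching $y$ according to the last preceding visit to $i$. This shows that the expected number of visits to $i$ before reaching $y$ is at least $a(y)(1-g(i-1))/\delta_i$.

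For $1\le i\le y$, the probability of passing from $i$ without returning to $i$ is at most $\delta_i/g(i)$. The same decomposition shows that the expected number of visits to $i$, from the first visit to $y$ onwards, is at least $a(y)g(i)/(2\delta_i)$.

Each $i\le y$ is therefore visited at least $a(y)/(2\delta_i)$ times on average. By the Cauchy–Schwarz inequality, $\sum_{i\in I}1/\delta_i\ge|I|^2$. $\square$

**Proof of Proposition 11.** The case $p=1$ is trivial. For $p\ne1$, we give three families indexed by an integer $R\ge2$.

*Upper moments for $p>1$ and lower moments for $p<1$.* Put $n:=2R\,2^R$ and $\tau:=n^{1/p}$. Consider a block with an entrance and states $y_1,\dots,y_R$, all of duration $1$, together with states $y_1',\dots,y_R'$ of duration $\tau$. Its moves are as follows.

- The entrance leads to $y_i$ with probability $2^{-i}$, and passes with the remaining probability.
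- At $y_i$, the choices are to pass or to move to $y_i'$.
- From $y_i'$, the process fails with probability $1/R$ and otherwise moves to $y_{i-1}$, where $y_0$ means passing.

Use $n$ copies of this block, followed by a terminal block of value $nR$. The logarithm of the number of states is $O(R)$, and all moments are finite.

Let $U$ count the visits to primed states in one block. Then $\tau U\le N\le2\tau U+2$ and $1-\pi=\mathbb E[U]/R$. If a stationary strategy moves from $y_i$ to $y_i'$ with probability $a_i$, then for $u\ge1$,
$$
\Pr(U\ge u)\le\sum_{i=u}^R2^{-i}a_{i-u+1}\le2^{1-u}\Pr(U\ge1).
$$
Hence $\mathbb E[U^p]\asymp\mathbb E[U]$, and
$$
nR(1-\pi)\lesssim M\lesssim nR(1-\pi)+1.
$$
By (13) and (14), every homogeneous chain has $\mathbb E[H^p]\asymp nR$.

Now consider the following history-dependent strategy. If the entrance leads to $y_R$, always choose the primed state. Otherwise, pass at once. Then
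$$
2^{-R-1}\le1-\pi\le2^{-R},\qquad M\asymp nR^p2^{-R},\qquad\pi^n\le e^{-R}.
$$
Using this strategy in every copy gives $\mathbb E[H^p]\asymp nR^p$ by (13). The required ratio is thus $\gtrsim R^{|p-1|}$ in both cases.

*Lower moments for $p>1$.* Use $R$ corridors of type I, with all durations equal to $1$, followed by a terminal block of value $R^{2p}$. There are $R^2+1$ non-target states. The lower moments are finite, since one can always move left.

We claim that every stationary strategy in a corridor satisfies
$$
M\gtrsim R^{2p}(1-\pi). \tag{15}
$$
We may assume that it exits almost surely, so that $1-\pi\le a(R)$, and that $a(R)>0$.

Suppose that the probability of passing from $R$ is below $1/2$. The probability of failing from $R$ then exceeds $1/2$, so the expected number of steps from $R$ is at least $R^2/2$. Jensen's inequality gives $M\ge a(R)(R^2/2)^p$, as required.

Otherwise, Lemma 15 applies to every $y$, because passing from $R$ requires visiting $y$. Choose $y$ to maximise $a(y)y^{2p}$, and put $y':=\lceil y/2\rceil$. Then $a(y')\le4^pa(y)$. The number of visits to $\{y',\dots,y\}$ has mean at least $a(y)y^2/8$, and it vanishes outside an event of probability $a(y')$. Hölder's inequality gives
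$$
M\ge\frac{(a(y)y^2/8)^p}{a(y')^{p-1}}\gtrsim a(y)y^{2p}\ge a(R)R^{2p}.
$$
This proves (15). By (13) and (14), every homogeneous chain has $\mathbb E[H^p]\gtrsim R^{2p}$.

In corridor $\ell\in\{0,\dots,R-1\}$, now use the strategy that walks directly to $R$, stays $\lceil pR^2/(R-\ell)\rceil$ times, and then walks directly out, unless it has failed. It satisfies
$$
N\lesssim\frac{R^2}{R-\ell+1},\qquad
\pi_\ell\le e^{-p/(R-\ell)}\le\Big(\frac{R-\ell}{R-\ell+1}\Big)^p.
$$
Thus $\prod_{i<\ell}\pi_i\le\big((R-\ell+1)/(R+1)\big)^p$ for $0\le\ell\le R$. Each of the $R+1$ terms in (13), including the terminal one, is $\lesssim R^p$. Hence $\mathbb E[H^p]\lesssim R^{p+1}$, and the ratio is $\gtrsim R^{p-1}$.

*Upper moments for $p<1$.* Use $R$ corridors of type II. Give state $R$ the duration $R^{2/p}$ and all other states the duration $1$. There are $R^2$ non-target states, and all moments are finite.

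In one corridor, let $S$ count all visits and let $U$ count the visits to $R$. Then
$$
N^p\le R^2U^p+S,\qquad \mathbb E[S]=R^2(1-\pi).
$$
Every stationary strategy satisfies $a(R)\le2(1-\pi)$. This is immediate if the probability of passing from $R$ is below $1/2$, and it follows from Lemma 15 otherwise. By Hölder's inequality,
$$
\mathbb E[U^p]\le a(R)^{1-p}\,\mathbb E[S]^p\le2R^{2p}(1-\pi).
$$
Therefore $M\le3R^{2p+2}(1-\pi)$. By (13) and (14), every homogeneous chain has $\mathbb E[H^p]\lesssim R^{2p+2}$.

Now use the strategy that walks directly to $R$, stays $R$ times, and walks directly out. It makes at most $3R$ moves, so
$$
\pi^R\ge(1-R^{-2})^{3R^2}\ge4^{-3},\qquad M\ge\pi R^{p+2}.
$$
Using it in every corridor gives $\mathbb E[H^p]\gtrsim R^{p+3}$. The ratio is $\gtrsim R^{1-p}$.

*Conclusion.* Given a large $k$, take the largest $R$ for which the relevant example has at most $k$ non-target states. Add states that lead directly to the target until there are exactly $k$. Then $R\asymp\log(k+1)$ in the first family, and $R\asymp\sqrt k$ in the other two. For the finitely many remaining values of $k$, any model with finite moments has ratio at least one, so it suffices to decrease $\lambda_p$. $\square$

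## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[2] N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research* 39, 2014.

[3] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16, 1991.

[4] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Computational Complexity* 6, 1996.

[5] C. Derman. *Finite State Markovian Decision Processes*. Academic Press, 1970.

[6] T. Krak. Computing expected hitting times for imprecise Markov chains. *Space Technology Proceedings* 8, 185–205, 2021.

[7] T. Krak. Hitting times for continuous-time imprecise-Markov chains. arXiv:2202.13111, 2022.

[8] T. Krak, N. T'Joens and J. De Bock. Hitting times and probabilities for imprecise Markov chains. *ISIPTA 2019*, PMLR 103, 265–275. arXiv:1905.08781.

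[9] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46, 1999.

[10] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[11] Z. Lotker, B. Patt-Shamir and D. Rawitz. Rent, lease, or buy: randomized algorithms for multislope ski rental. *SIAM Journal on Discrete Mathematics* 26, 2012.

[12] S. Mannor and J. N. Tsitsiklis. Mean-variance optimization in Markov decision processes. arXiv:1104.5601, 2011.

[13] J. Piribauer, O. Sankur and C. Baier. The variance-penalized stochastic shortest path problem. *ICALP 2022*.

[14] M. Sangalli and T. Krak. Lower and upper expected hitting times for weighted imprecise Markov chains. arXiv:2603.16665, 2026.

[15] M. Sangalli, E. Quaeghebeur and T. Krak. Relation between hitting times and probabilities for imprecise Markov chains. arXiv:2603.16675, 2026.

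[16] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[17] N. T'Joens and J. De Bock. Global upper expectations for discrete-time stochastic processes: in practice, they are all the same! *ISIPTA 2021*. arXiv:2102.13075.
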